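# Agnostic Block Model Learning and Partition Testing via Coresets

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering of $q$ vertices sampled from a large network is chosen among $k^q$ candidates after the sample has been seen. It may therefore describe a structure that the network does not have. For bipartite networks, this overfitting is known to vanish at about the rate $q^{-1/2}$. For ordinary networks, where both ends of an edge are labeled by the same clustering, the rate and its dependence on the number of classes $k$ have remained undetermined.

We determine both, up to logarithmic factors in $k$. Every clustering of the sample extends to the whole network so that the class sizes and edge densities change by $O(\sqrt{k\log^3k/q})$ in expected $\ell_1$ distance. The extension is computed by an efficient online algorithm. Its analysis regards each vertex as a neuron and uses a coreset of neurons that is accurate for all inputs. As a consequence, least squares learns the best $k$-block approximation of an arbitrary graphon at the minimax rate, up to a factor $\log^{3/2}k$. Moreover, every graph partition property with $k$ parts can be tested from $O(k\log^3k/\varepsilon^2)$ vertices, and we prove that $\Omega(k/(\varepsilon^2\log k))$ vertices can be necessary.

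## 1 Introduction

Community detection is often run on a sample of a much larger population. The analyst partitions the sampled vertices into $k$ classes and reports the class sizes and the edge densities between classes. We call this summary the *profile* of the clustering. When the population is not assumed to follow a block model, a basic question arises: **does the population have any clustering with approximately the reported profile?**

Standard generalization bounds do not answer this question. They compare a fixed family of classifiers on the sample and on the population. Here all $k^q$ labelings of the sample are allowed, and a labeling comes with no rule for unseen vertices.

The question has been studied in two settings. In statistical learning, it governs block models under misspecification. Choi and Wolfe (2014) and Choi (2017) answered it for bipartite networks. In property testing, it underlies the general partition problem of Goldreich, Goldwasser and Ron (1998). Shapira and Stagni (2024) showed that the complexity of that problem is polynomial in $k/\varepsilon$, leaving the exponents undetermined.

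A satisfactory answer would 1) make no assumption on the network, 2) cover every clustering of the sample, 3) have the right dependence on both $k$ and $q$, and 4) construct the population clustering efficiently.

We obtain such an answer from an idea in neural pruning. Mussay et al. (2020) treat the neurons of a layer as data points and replace them with a small sample, a coreset, whose additive error is bounded for *every* input in a ball. The guarantee therefore survives even when the input is chosen after the coreset. We regard each vertex as a neuron whose weights are its row of the adjacency matrix. The input to these neurons encodes the current clustering, which depends on the sample in an uncontrolled way. A data-independent coreset tolerates this dependence.

**Our Contributions:** Write
$$\eta(k,q)=\sqrt{\frac{k\log^3(2k)}{q}}.$$
We give an algorithm that extends any clustering of the sample with expected profile error $O(\eta(k,q))$ (Theorem 7). We deduce an oracle inequality with leading constant one for learning block models (Theorem 10). We also determine the vertex sample complexity of testing partition properties, up to logarithmic factors in $k$ (Theorem 5 and Corollary 11). Table 1 summarizes the bounds.

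## 2 Related Work

### 2.1 Coresets

The size of the neuron coreset of Mussay et al. (2020) is proportional to a VC dimension, which grows with the input dimension. In our setting the input dimension exceeds the number of neurons, so a dimension-free bound is needed.

Our neurons compute the minimum of $k$ linear functions. Such classes also arise in $k$-means. Their Rademacher complexity on $m$ points is known to be $\sqrt{k/m}$ up to factors logarithmic in $k$ and $m$ (Fefferman et al., 2016; Foster and Rakhlin, 2019; Appert and Catoni, 2021). We prove a version with no logarithm of $m$ by adapting the chaining argument for ellipsoids (Talagrand, 2014).

### 2.2 Clustering from a Sampled Subgraph

**Misspecified Block Models:** For bipartite networks, Choi and Wolfe (2014) proved oracle inequalities at the rate $q^{-1/4}$. Choi (2017), the work closest to ours, showed that co-clusters found by any method extend to the row and column populations, at about the rate $q^{-1/2}$ for fixed $k$. In that setting the columns can be held fixed while the rows are relabeled. This is impossible when rows and columns are the same vertices.

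For ordinary networks, profiles converge by the theory of graph limits (Borgs et al., 2008; 2012), but the cut distance used there decays only like $1/\sqrt{\log q}$. Klopp et al. (2017) found the minimax rate $\sqrt{k/q}$ for dense graphons that have exactly $k$ blocks. For arbitrary graphons, the oracle inequalities known to us either multiply the approximation error by a constant or contain a further sampling term that depends on the graphon (Borgs et al., 2015; Klopp et al., 2017).

**Partition Testing:** The tester of Goldreich et al. (1998) has complexity exponential in $k$. Shapira and Stagni (2024) reduced this to $\mathrm{poly}(k/\varepsilon)$ and showed that polynomial dependence on each parameter is necessary. See Gishboliner and Shapira (2025) for a survey.

**A Single Linear Objective:** For Max-Cut, the long-standing bound was about $\varepsilon^{-4}$ vertices (Alon et al., 2003; Rudelson and Vershynin, 2007; Mathieu and Schudy, 2008). The optimal order $\varepsilon^{-2}$ was recently obtained for Max-Cut and for constraint satisfaction problems of fixed arity and alphabet (Bender and Krauthgamer, 2026; Bei and Wu, 2026; see also He, 2026).

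Linear objectives determine only the convex hull of the set of profiles, and that set is not convex. In a complete graph, for example, a class of relative size $s$ contains a fraction of about $s^2$ of the pairs. We control the set itself and allow $k$ to grow.

Our algorithm inserts vertices one at a time, as Mathieu and Schudy (2008) do. It steers a vector toward a target through the reduction from approachability to regret minimization (Abernethy et al., 2011).

## 3 Method

We first describe the algorithm and the role of the coreset informally. We then give the definitions and state the results. All proofs are in the appendix.

### 3.1 Vertices as Neurons

Suppose the first $M$ vertices have labels $x_1,\dots,x_M\in[k]$. The algorithm keeps a vector $\beta$ and a matrix $\Gamma$ that record the direction in which the class sizes and the densities have drifted. Placing vertex $i$ in class $a$ has the cost
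$$\beta_a+\frac2M\sum_{j\le M}A_{ij}\Gamma_{a x_j}.$$
The next vertex is placed in its cheapest class. Its cost is then the output of a neuron with weights $A_{i\cdot}$ that returns the minimum of $k$ affine functions.

Inserting a vertex also reduces the relative weight of the old vertices. The net drift is the cost of the new vertex minus the average cost of the old ones. Each old vertex pays at least its own minimum. By the coreset property, old and new neurons have nearly the same average output on every input. Hence the expected drift is small.

Algorithm 1 gives the details. Here $e_1,\dots,e_k$ are the standard basis vectors, $P_M$ is the profile of the first $M$ vertices (Definition 1), $\mathrm{clip}$ is the projection onto $[-1,1]$, and $0/0=0$.

> **Algorithm 1:** $\mathrm{Extend}(A,x_1,\dots,x_q)$
>
> **Input:** A network $A$ on $[n]$, and labels $x_1,\dots,x_q\in[k]$, where $q\ge2$.
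>
> **Output:** A clustering $x\in[k]^n$; see Theorem 7.
>
> 1. Set $c=(\beta,\Gamma):=0\in\mathbb R^k\times\mathbb R^{k\times k}$.
> 2. For $M=q,\dots,n-1$:
>    - $y:=\frac1M\sum_{j\le M}A_{M+1,j}\,e_{x_j}$.
>    - $x_{M+1}:=$ the smallest $a\in[k]$ that minimizes $\beta_a+2(\Gamma y)_a$.
>    - $g_M:=P_{M+1}-P_M$.
>    - For every coordinate $r$ of $c$, set $c(r):=\mathrm{clip}\Big(c(r)+g_M(r)\big/\sqrt{\sum_{s=q}^Mg_s(r)^2}\Big)$.
> 3. Return $x$.

### 3.2 Preliminaries

Throughout, $C$ denotes an absolute constant whose value may change, and $\|\cdot\|_1$ is the entrywise $\ell_1$ norm.

**Definition 1 (network, profile).** A *network* on $[n]$ is a symmetric matrix $A\in[0,1]^{n\times n}$ with zero diagonal. For $x\in[k]^n$ and $2\le M\le n$, let $P_M=(\pi_M,T_M)$, where
$$\pi_M=\frac1M\sum_{i\le M}e_{x_i},\qquad T_M=\frac1{M(M-1)}\sum_{i,j\le M}A_{ij}\,e_{x_i}e_{x_j}^{\top}.$$
The *profile* of $x$ is $P(A,x)=(\pi(x),T(A,x)):=P_n$.

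**Definition 2 (exchangeability).** A random network is *exchangeable* if its law is unchanged by permutations of the vertices.

A fixed network with its vertices in uniformly random order is exchangeable. So are the samples in the next definition.

**Definition 3 (graphons).** A *graphon* is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Let $\xi_1,\xi_2,\dots$ be independent and uniform on $[0,1]$. The *weighted sample* has entries $W(\xi_i,\xi_j)$ for $i\ne j$. The *Bernoulli sample* has conditionally independent edges with these probabilities.

A measurable map $\chi:[0,1]\to[k]$ has the profile $P(W,\chi)=(\pi,T)$, where $\pi_a$ is the measure of $\chi^{-1}(a)$ and $T_{ab}=\int_{\chi^{-1}(a)\times\chi^{-1}(b)}W$. The set of these profiles is $\mathcal P_k(W)$.

A *$k$-block graphon* has the form $B_\chi(s,t)=B_{\chi(s)\chi(t)}$ for a symmetric $B\in[0,1]^{k\times k}$. Finally, $\delta_2(U,W)=\inf_\varphi\|U^\varphi-W\|_2$, where $\varphi$ ranges over measure-preserving bijections and $U^\varphi(s,t)=U(\varphi(s),\varphi(t))$.

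**Definition 4 (partition property).** A *partition property* $\Phi$ of order $k$ specifies an interval for each coordinate of the profile. A graph satisfies $\Phi$ if the profile of some clustering lies in all the intervals. The distance $d(G,\Phi)$ is the smallest fraction of the $\binom n2$ pairs that must be changed for $G$ to satisfy $\Phi$. We assume that some $n$-vertex graph satisfies $\Phi$.

We use the following known results.

**(F1) Generic chaining** (Talagrand, 2014). Let $\|\cdot\|_*$ be a seminorm on a finite-dimensional space. Let $X_Z=\sum_i\epsilon_ih_i(Z)$, where the $\epsilon_i$ are independent random signs, $h_i(0)=0$, and $\sum_i(h_i(Z)-h_i(Z'))^2\le\|Z-Z'\|_*^2$. If the sets $S_t$ satisfy $|S_t|\le2^{C2^t}$, then for every bounded set $\mathcal Z$,
$$\mathbb E\sup_{Z\in\mathcal Z}X_Z\le C\sup_{Z\in\mathcal Z}\Big(\|Z\|_*+\sum_{t\ge0}2^{t/2}\min_{Y\in S_t}\|Z-Y\|_*\Big).$$

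**(F2) Dual Sudakov inequality** (Ledoux and Talagrand, 1991). For every $t\ge0$, the Euclidean unit ball has a net of at most $2^{2^t}$ points with $\|\cdot\|_*$-radius at most $C2^{-t/2}\,\mathbb E\|G\|_*$, where $G$ is a standard Gaussian vector.

**(F3) Adaptive regret** (Duchi et al., 2011). For real numbers $g_1,g_2,\dots$, put $c_1=0$ and $c_{s+1}=\mathrm{clip}\big(c_s+g_s/\sqrt{g_1^2+\dots+g_s^2}\big)$. Then, over any initial segment,
$$\Big|\sum_s g_s\Big|\le\sum_s c_sg_s+3\Big(\sum_s g_s^2\Big)^{1/2}.$$

**(F4) Davis's inequality** (Davis, 1970). Martingale differences $d_s$ satisfy $\mathbb E|\sum_s d_s|\le C\,\mathbb E(\sum_s d_s^2)^{1/2}$.

**(F5) Sampling lemma** (Borgs et al., 2008). Let $W_n$ be the step graphon of the weighted or Bernoulli sample on $n$ vertices. Then $\mathbb E\,\delta_\square(W_n,W)\to0$, where $\delta_\square(U,W)=\inf_\varphi\sup_{S,S'}|\int_{S\times S'}(U^\varphi-W)|$.

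**(F6) Moment matching** (Cai and Low, 2011). There is $c_1>0$ with the following property. For every even $L\ge2$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with the same first $L$ moments and with $\int|\theta|\,d\nu_1-\int|\theta|\,d\nu_0\ge c_1/L$.

### 3.3 Main Theoretical Results

We begin with a limitation that applies to every algorithm, including adaptive ones.

**Theorem 5 (No tester with fewer vertices).** There are constants $c,k_0>0$ such that the following holds for all $k\ge k_0$ and $0<\varepsilon\le c/\log k$. There is a partition property $\Phi$ of order $k$ such that, for infinitely many $n$, any algorithm that distinguishes $d(G,\Phi)=0$ from $d(G,\Phi)\ge\varepsilon$ with probability $2/3$ must, in the worst case, query pairs involving at least
$$\frac{ck}{\varepsilon^2\log k}$$
distinct vertices.

The proof is in Appendix A.1.

To approach this bound, we need a coreset whose size does not depend on the input dimension. For a matrix $Z\in\mathbb R^{k\times d}$ with rows $z_1,\dots,z_k$, let $f_Z(u)=\min_a\langle u,z_a\rangle$.

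**Theorem 6 (Coreset of neurons).** Let $u_1,\dots,u_N$ lie in the unit ball of $\mathbb R^d$. Let $Q\subseteq[N]$ be a uniformly random set of size $m$, where $1\le m\le N/2$. Then, for every $R>0$,
$$\mathbb E\sup_{\|Z\|_F\le R}\Big|\frac1m\sum_{i\in Q}f_Z(u_i)-\frac1N\sum_{i\le N}f_Z(u_i)\Big|\le\frac{CR\log^{3/2}(2k)}{\sqrt m}.$$

The proof is in Appendix A.2. Applying Theorem 6 at each step of Algorithm 1 gives our main result.

**Theorem 7 (Every clustering extends).** Let $A$ be an exchangeable network on $[n]$, and let $2\le q\le n$. Let $x_1,\dots,x_q\in[k]$ be arbitrary measurable functions of $(A_{ij})_{i,j\le q}$. Then the output of Algorithm 1 satisfies
$$\mathbb E\|P_n-P_q\|_1\le C\eta(k,q).$$
The algorithm uses $O(n^2+nk^2)$ arithmetic operations.

The proof is in Appendix A.3.

### 3.4 From One Clustering to All Clusterings

Theorem 7 places no restriction on how the sample is clustered. Applying it to the worst clustering gives a uniform statement.

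**Corollary 8.** Let $A$ be the weighted or Bernoulli sample on $q\ge2$ vertices from any graphon $W$. Then
$$\mathbb E\max_{x\in[k]^q}\ \inf_{P\in\mathcal P_k(W)}\|P(A,x)-P\|_1\le C\eta(k,q).$$

Applying it to an optimal clustering shows that the sample estimates the optimum of every Lipschitz objective, convex or not.

**Corollary 9.** Let $A$ be a fixed network on $[n]$, and let $A_Q$ be the network induced by a uniformly random set of $q\ge2$ vertices. If $\psi$ is $1$-Lipschitz in $\ell_1$, then
$$\mathbb E\Big|\min_{x\in[k]^Q}\psi(P(A_Q,x))-\min_{x\in[k]^n}\psi(P(A,x))\Big|\le C\eta(k,q).$$

The proofs are in Appendices A.4 and A.5.

## 4 Applications

### 4.1 Learning Block Models

We observe a graph $A$ on $q\ge2$ vertices with edge probabilities $\rho W(\xi_i,\xi_j)$. The density $\rho\in(0,1]$ is known, while $W$ and the $\xi_i$ are not. Define
$$\ell_B(\pi,T)=\sum_{a,b}\big(B_{ab}^2\pi_a\pi_b-2B_{ab}T_{ab}\big).$$
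Let $(\hat x,\hat B)$ minimize $\ell_B(\pi(x),T(A,x)/\rho)$ over $x\in[k]^q$ and symmetric $B\in[0,1]^{k\times k}$. Up to the treatment of the diagonal, this is least squares. Let $\hat W$ be a block graphon with class sizes $\pi(\hat x)$ and values $\hat B$.

**Theorem 10 (Agnostic learning).** For every graphon $W$,
$$\mathbb E\,\delta_2^2(\hat W,W)\le\inf_{B,\chi}\|B_\chi-W\|_2^2+C\eta(k,q)+C\sqrt{\frac{\log k}{\rho q}+\frac{k^2}{\rho q^2}}.$$

The proof is in Appendix A.6.

When $\rho=1$ and $2\le k\le q$, the excess risk is $O(\eta(k,q))$. Klopp et al. (2017) proved that in this regime every estimator has $\mathbb E\,\delta_2^2=\Omega(\sqrt{k/q})$ on some $k$-block graphon. Thus misspecification increases the minimax excess risk by a factor of at most $O(\log^{3/2}k)$.

### 4.2 Testing Partition Properties

**Corollary 11.** Let $\Phi$ be a partition property of order $k$. From the subgraph induced by $O(k\log^3(2k)/\varepsilon^2)$ random vertices, one can estimate $d(G,\Phi)$ within additive error $\varepsilon$ with probability $2/3$. In particular, this many vertices suffice to test $\Phi$.

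The proof is in Appendix A.7.

| Problem | Upper bound | Lower bound |
|---|---|---|
| Excess risk of $k$-block models, $\rho=1$ | $O(\sqrt{k\log^3k/q})$ | $\Omega(\sqrt{k/q})$ (Klopp et al., 2017) |
| Vertices needed to test a partition property or estimate the distance to it | $O(k\log^3k/\varepsilon^2)$ | $\Omega(k/(\varepsilon^2\log k))$ (Theorem 5) |

*Table 1: Summary for $k\ge2$. The lower bounds hold in the parameter ranges stated in the text.*

## 5 Conclusion

A data-independent coreset of neurons shows that every clustering of a sampled network has a counterpart in the population, and an online algorithm finds that counterpart. This determines the exponents of $k$ and of the accuracy, both for agnostic learning of dense block models and for partition testing.

The upper and lower bounds still differ by powers of $\log k$. We do not claim that the dependence on $\rho$ in Theorem 10 is optimal. Although the extension is efficient, the estimator and the tester search over all clusterings of the sample. Hypergraphs and degree-corrected models are natural next cases.

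## References

- J. Abernethy, P. Bartlett, E. Hazan. Blackwell approachability and no-regret learning are equivalent. *COLT*, 2011.
- N. Alon, W. Fernandez de la Vega, R. Kannan, M. Karpinski. Random sampling and approximation of MAX-CSPs. *JCSS*, 2003.
- G. Appert, O. Catoni. New bounds for k-means and information k-means. arXiv, 2021.
- X. Bei, W. Wu. The optimizer's windfall: bounding hindsight gain under random restrictions. arXiv:2611.03468, 2026.
- I. Bender, R. Krauthgamer. Optimal sample complexity for Max-Cut. arXiv:2611.03205, 2026.
- C. Borgs, J. Chayes, L. Lovász, V. Sós, K. Vesztergombi. Convergent sequences of dense graphs I. *Adv. Math.*, 2008; II. *Ann. Math.*, 2012.
- C. Borgs, J. Chayes, A. Smith. Private graphon estimation for sparse graphs. *NeurIPS*, 2015.
- T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
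- D. Choi. Co-clustering of nonsmooth graphons. *Ann. Statist.*, 2017.
- D. Choi, P. Wolfe. Co-clustering separately exchangeable network data. *Ann. Statist.*, 2014.
- B. Davis. On the integrability of the martingale square function. *Israel J. Math.*, 1970.
- J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.
- C. Fefferman, S. Mitter, H. Narayanan. Testing the manifold hypothesis. *JAMS*, 2016.
- D. Foster, A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv, 2019.
- L. Gishboliner, A. Shapira. Polynomial property testing. arXiv:2508.16878, 2025.
- O. Goldreich, S. Goldwasser, D. Ron. Property testing and its connection to learning and approximation. *JACM*, 1998.
- S. He. Testing MAX-CUT in the adjacency matrix model: tight non-adaptive bounds and a cubic adaptive lower bound. arXiv:2611.00682, 2026.
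- O. Klopp, A. Tsybakov, N. Verzelen. Oracle inequalities for network models and sparse graphon estimation. *Ann. Statist.*, 2017.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- C. Mathieu, W. Schudy. Yet another algorithm for dense Max Cut: go greedy. *SODA*, 2008.
- B. Mussay, M. Osadchy, V. Braverman, S. Zhou, D. Feldman. Data-independent neural pruning via coresets. *ICLR*, 2020.
- M. Rudelson, R. Vershynin. Sampling from large matrices: an approach through geometric functional analysis. *JACM*, 2007.
- A. Shapira, H. Stagni. A tight bound for testing partition properties. *SODA*, 2024.
- M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.
- G. Valiant, P. Valiant. The power of linear estimators. *FOCS*, 2011.

## A Appendix

### A.1 Proof of Theorem 5

We encode the distance of a distribution from uniform in a partition property. The hardness of estimating that distance is due to Valiant and Valiant (2011). We prove the version we need using (F6).

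**The property.** Let $d$ be the largest even integer with $2^d\le k$, and let $K=2^d-1$. For large $k$ we have $K\ge\max(63,k/5)$.

A *type* is a nonzero vector of $\mathbb F_2^d$. Write $t\sim t'$ if a fixed nondegenerate alternating form equals $1$ on $(t,t')$. No type is adjacent to itself. Each type has $(K+1)/2$ neighbors, and two distinct types have $(K+1)/4$ common neighbors.

Let $\tau\le0.01$, and let $n$ be a multiple of $K$. The property $\Phi$ asks for a partition into a set $V_0$ and one set $V_t$ per type, such that

- $|V_0|\le\tau n$, and $|V_t|\le n/K$ for every type $t$;
- there is no edge between $V_t$ and $V_{t'}$ when $t\not\sim t'$, including when $t=t'$.

The remaining $k-K-1$ parts are required to be empty.

For a distribution $p$ on types, let $G_p$ have $np_t$ vertices of type $t$, with two vertices adjacent when their types are. Put $D(p)=\sum_t(p_t-1/K)_+$. If $D(p)\le\tau$, then $G_p$ satisfies $\Phi$: place up to $n/K$ vertices of type $t$ in $V_t$, and place the rest in $V_0$.

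**Bound on the distance.** Suppose every vertex of $G_p$ has degree at least $0.49n$. We claim that
$$d(G_p,\Phi)\ge(D(p)-\tau)/100.\tag{1}$$
Fix a partition with the required sizes. Call an edge of $G_p$ a *violation* if $\Phi$ forbids it. Call a vertex *good* if it lies outside $V_0$ and belongs to at most $n/100$ violations.

Suppose two good vertices of the same type lie in different parts $V_a$ and $V_{a'}$. They have the same neighborhood. At least $0.47n$ of its vertices must lie in $V_0\cup\bigcup_{b\sim a,\,b\sim a'}V_b$. This set has at most $0.01n+n(K+1)/(4K)\le0.27n$ vertices, a contradiction.

Hence the good vertices of each type lie in a single part. Their total number is at most $n\sum_t\min(p_t,1/K)=n(1-D(p))$. At least $(D(p)-\tau)n$ vertices outside $V_0$ are therefore not good, so there are at least $(D(p)-\tau)n^2/200$ violations. All of them must be deleted, which proves (1).

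**Two random instances.** Choose an even $L$ with $\log_2K\le L\le\log_2K+2$, and take $\nu_0,\nu_1$ from (F6). Set $\Delta=900L\varepsilon/c_1$. The assumption on $\varepsilon$ gives $\Delta\le0.01$ when $c$ is small enough.

Arrange the types into $h=(K-1)/2$ pairs and one remaining type, which gets mass $1/K$. Under hypothesis $i\in\{0,1\}$, draw $\theta_1,\dots,\theta_h$ independently from $\nu_i$. Give the two types of pair $g$ the masses $(1\pm\Delta\theta_g)/K$.

Then $D(p)=(\Delta/K)\sum_g|\theta_g|$. Its means under the two hypotheses differ by some $\gamma\ge c_1\Delta/(3L)=300\varepsilon$, and its standard deviation is at most $\Delta/\sqrt K$. Let $\tau$ be the midpoint of the two means, so that $\tau\le0.01$. For $k\ge k_0$, Chebyshev's inequality places $D(p)$ within $\gamma/10$ of its mean with probability at least $0.99$.

Round the numbers $np_t$ to integers, and take $n$ large. All degrees are then at least $0.49n$. With probability at least $0.99$, the graph satisfies $\Phi$ under hypothesis $0$. By (1), with probability at least $0.99$ it has distance at least $\varepsilon$ under hypothesis $1$.

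**Indistinguishability.** Order the vertices at random. An algorithm that inspects at most $q$ vertices learns no more than the types of $q$ vertices drawn without replacement. As $n\to\infty$, these become $q$ independent draws from $p$.

The sequence of pairs drawn has the same law under both hypotheses and is independent of the $\theta_g$. Condition on this sequence, and suppose a pair is drawn $m$ times. The signs $s_1,\dots,s_m$ that identify its members have density
$$\int\prod_{r\le m}(1+\Delta\theta s_r)\,d\nu_i(\theta)$$
with respect to the uniform measure on $\{\pm1\}^m$. Different pairs are independent. By Parseval's identity and moment matching, the total variation distance between the two laws is at most
$$\Big(\sum_{j>L}\binom mj\Delta^{2j}\Big)^{1/2}.$$

Since $m$ is binomial with parameters $q$ and $2/K$, we have $\mathbb E\binom mj\le(2eq/(Kj))^j$. If $q\le KL/(16e\Delta^2)$, the expected sum is at most $\sum_{j>L}8^{-j}\le K^{-3}$. By Jensen's inequality and a sum over the pairs, the total variation distance between the hypotheses is at most $hK^{-3/2}\le K^{-1/2}$.

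A successful algorithm would require distance at least $1/3-0.02-o(1)$. Thus $q>KL/(16e\Delta^2)=\Omega(k/(\varepsilon^2\log k))$. ∎

### A.2 Proof of Theorem 6

By homogeneity, assume $R=1$.

**Symmetrization.** Let $i_1,\dots,i_m,j_1,\dots,j_m$ be distinct uniformly random indices, with $Q=\{i_1,\dots,i_m\}$. The deviation in the theorem is at most the difference between the means over $Q$ and over its complement. Given $Q$, the latter mean is the expected mean over $j_1,\dots,j_m$.

Apply Jensen's inequality, and exchange $i_r$ with $j_r$ according to independent random signs. Since $f_0=0$, removing the absolute value costs a factor of two. It therefore suffices to show, for any $m$ vectors $u_1,\dots,u_m$ in the unit ball, that
$$\mathbb E\sup_{\|Z\|_F\le1}\frac1{\sqrt m}\sum_{i\le m}\epsilon_if_Z(u_i)\le C\log^{3/2}(2k).\tag{2}$$
We apply (F1) with the seminorm
$$\|Z\|_*^2=\frac1m\sum_{i\le m}\max_a\langle u_i,z_a\rangle^2.$$

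**Spectral blocks.** Rotate so that $\frac1m\sum_iu_iu_i^\top$ is diagonal with entries $\lambda_1\ge\lambda_2\ge\cdots$, and put $\lambda_l=0$ for $l>d$. Then $\sum_l\lambda_l\le1$. Bounding the maximum over $a$ by the sum shows that $\|Z\|_*^2\le\sum_{a,l}\lambda_lZ_{al}^2$. In particular, $\|Z\|_*\le\|Z\|_F$.

For $j\ge0$, block $j$ consists of the columns $l\in[2^j,2^{j+1})$. Put $\sigma_j^2=2^j\lambda_{2^j}$. Then
$$\sum_j\sigma_j^2\le2,\qquad\sum_{l\text{ in block }j}\lambda_l\le\sigma_j^2.$$
Every $Y$ supported on block $j$ satisfies
$$\|Y\|_*\le2^{-j/2}\sigma_j\|Y\|_F.\tag{3}$$

**The nets.** Let $L=\lceil2\log_2(2k)\rceil$. At level $t\ge0$, divide the blocks into three groups.

*Blocks $j>t$* are replaced by zero.

*Blocks in the window $J_t=\{j\ge0:t-L<j\le t\}$* are treated as one piece. Let $G$ be a standard Gaussian matrix supported on these blocks. Its rows are independent, and the maximum of $k$ squared standard Gaussians has mean at most $C\log(2k)$. Therefore
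$$\mathbb E\|G\|_*^2\le C\log(2k)\sum_{j\in J_t}\sigma_j^2.$$
By (F2), the unit ball of this piece has a net of at most $2^{2^t}$ points with radius
$$C2^{-t/2}\Big(\log(2k)\sum_{j\in J_t}\sigma_j^2\Big)^{1/2}.$$

*Each block $j\le t-L$* is a separate piece, of dimension at most $k2^j$. Take a Euclidean $2^{j-t}$-net of its unit ball, with at most $(3\cdot2^{t-j})^{k2^j}$ points. By (3), its $\|\cdot\|_*$-radius is at most $2^{j/2-t}\sigma_j$. The binary logarithms of the sizes of these nets sum to at most
$$k2^t\sum_{i\ge L}(i+2)2^{-i}=k2^t(L+3)2^{1-L}\le3\cdot2^t.$$

For each piece, enlarge its net by including zero and the copies of the net scaled by $2^{-s}$, for $0\le s\le t$. If the original radius is $\alpha$, the enlarged net approximates every $Y$ in the unit ball within $2\alpha\|Y\|_F+2^{-t}$.

Let $S_t$ consist of all sums of one point from each enlarged net. There are at most $t+1$ pieces, and each net has grown by a factor of at most $t+2$. Hence $|S_t|\le2^{C2^t}$.

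**Summing the errors.** Fix $Z$ with $\|Z\|_F\le1$, and let $s_j$ be the Frobenius norm of its block $j$. The construction gives
$$\begin{aligned}2^{t/2}\min_{Y\in S_t}\|Z-Y\|_*\le{}&\sum_{j>t}2^{(t-j)/2}\sigma_js_j+2\sum_{j\le t-L}2^{(j-t)/2}\sigma_js_j+(t+1)2^{-t/2}\\&+C\sqrt{\log(2k)}\Big(\sum_{j\in J_t}\sigma_j^2\Big)^{1/2}\Big(\sum_{j\in J_t}s_j^2\Big)^{1/2}.\end{aligned}$$
Sum over $t$. The first line contributes at most $C\sum_j\sigma_js_j+C\le C$. Each block belongs to $L$ windows, so by Cauchy–Schwarz the second line contributes at most $CL\sqrt{\log(2k)}$. Now (F1) gives (2). ∎

### A.3 Proof of Theorem 7

For any clustering, let $g_M=P_{M+1}-P_M$. Put $a=x_{M+1}$ and $y=\frac1M\sum_{j\le M}A_{M+1,j}e_{x_j}$. Definition 1 gives
$$(M+1)g_M=\big(e_a-\pi_M,\ \ e_ay^\top+ye_a^\top-2T_M\big).\tag{4}$$
This identity allows each step of the algorithm to run in $O(n+k^2)$ operations.

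We first bound the increments. Although there are $k+k^2$ coordinates, their total contribution grows only like $\sqrt k$.

**Lemma 12.** For every network and every clustering,
$$\sum_r\Big(\sum_{M=q}^{n-1}g_M(r)^2\Big)^{1/2}\le C\sqrt{k/q},$$
where $r$ ranges over the coordinates of the profile.

*Proof.* Consider the steps $N\le M<N'$, where $N'=\min(2N,n)$, and put $p=\pi_{N'}$. During these steps,
$$0\le y_b\le\pi_M(b)\le2p_b,\qquad 0\le T_M(a,b)\le8p_ap_b.$$
There are at most $N$ steps, and label $a$ is assigned at most $2Np_a$ times.

Apply the triangle inequality to (4), in the $\ell_2$ norm over these steps. Coordinate $a$ has norm at most
$$N^{-1/2}\big(\sqrt{2p_a}+2p_a\big),$$
and coordinate $(a,b)$ has norm at most
$$N^{-1/2}\big(2p_b\sqrt{2p_a}+2p_a\sqrt{2p_b}+16p_ap_b\big).$$
Since $\sum_a\sqrt{p_a}\le\sqrt k$, the sum over all coordinates is at most $C\sqrt{k/N}$. Summing over $N=q,2q,4q,\dots$ proves the lemma. ∎

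**Reduction to the drift.** Let $c_M=(\beta,\Gamma)$ be the state of the algorithm at the start of step $M$. Its entries lie in $[-1,1]$. The matrix $\Gamma$ is symmetric, because the matrix parts of the increments are symmetric. Applying (F3) in each coordinate, and then Lemma 12, gives
$$\|P_n-P_q\|_1\le\sum_{M=q}^{n-1}\langle c_M,g_M\rangle+C\sqrt{k/q}.\tag{5}$$

**Bound on one step.** Fix $M$. For every vertex $i$, define
$$y_i=\frac1M\sum_{j\le M}A_{ij}e_{x_j},\qquad f(i)=\min_a\big(\beta_a+2(\Gamma y_i)_a\big).$$
By (4) and the choice of $x_{M+1}$,
$$(M+1)\langle c_M,g_M\rangle=f(M+1)-\langle\beta,\pi_M\rangle-2\langle\Gamma,T_M\rangle.$$
We have $\langle\Gamma,T_M\rangle=\frac1{M-1}\sum_{i\le M}(\Gamma y_i)_{x_i}$. Each term in this sum has absolute value at most $(M-1)/M$. Replacing $\frac1{M-1}$ by $\frac1M$ therefore changes the value by at most $1/M$. Since $\beta_{x_i}+2(\Gamma y_i)_{x_i}\ge f(i)$, we obtain
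$$(M+1)\langle c_M,g_M\rangle\le f(M+1)-\frac1M\sum_{i\le M}f(i)+\frac2M.\tag{6}$$

**Applying the coreset.** Put $N=\min(n,2M)$, $m=N-M$, and $Q=\{M+1,\dots,N\}$. Note that $1\le m\le N/2$.

The quantities $\beta,\Gamma,x_1,\dots,x_M$ depend only on the network induced on $[M]$. By exchangeability, $\mathbb Ef(M+1)=\mathbb Ef(i)$ for every $i\in Q$. Hence
$$\mathbb E\Big[f(M+1)-\frac1M\sum_{i\le M}f(i)\Big]=\frac NM\,\mathbb E\Big[\frac1m\sum_{i\in Q}f(i)-\frac1N\sum_{i\le N}f(i)\Big].\tag{7}$$

For $i\le N$ and $a\in[k]$, define the following vectors in $\mathbb R^{N+1}$:
$$u_i=\frac1{\sqrt2}\Big(1,\frac{A_{i1}}{\sqrt N},\dots,\frac{A_{iN}}{\sqrt N}\Big),\qquad z_a=\sqrt2\Big(\beta_a,\frac{2\sqrt N}M\Gamma_{ax_1},\dots,\frac{2\sqrt N}M\Gamma_{ax_M},0,\dots,0\Big).$$
Then $\|u_i\|\le1$, $\|z_a\|^2\le18$, and $f(i)=f_Z(u_i)$. The bracket on the right of (7) is therefore at most
$$\Psi(A,Q)=\sup_{\|Z\|_F\le5\sqrt k}\Big|\frac1m\sum_{i\in Q}f_Z(u_i)-\frac1N\sum_{i\le N}f_Z(u_i)\Big|.$$

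A permutation of $[N]$ permutes the vectors $u_i$ and their last $N$ coordinates. The ball of inputs is invariant under permutations of coordinates. By exchangeability, $\mathbb E\Psi(A,Q)$ is thus unchanged if $Q$ is replaced by a uniformly random $m$-subset of $[N]$ that is independent of $A$.

Apply Theorem 6 conditionally on $A$. Together with (6), (7) and $N/M\le2$, this gives
$$\mathbb E\langle c_M,g_M\rangle\le\frac{C\sqrt k\log^{3/2}(2k)}{(M+1)\sqrt{\min(M,n-M)}}+\frac2{M(M+1)}.$$

**Summing over the steps.** Separating $M\le n/2$ from $M>n/2$, we have
$$\sum_{M=q}^{n-1}\frac1{(M+1)\sqrt{\min(M,n-M)}}\le\sum_{M\ge q}M^{-3/2}+\frac2n\sum_{m\le n}m^{-1/2}\le\frac C{\sqrt q}.$$
The terms $2/(M(M+1))$ sum to at most $2/q$. Substituting into (5) proves the theorem. ∎

### A.4 Proof of Corollary 8

Choose $x\in[k]^q$ to attain the maximum, breaking ties lexicographically. This choice is a measurable function of the network on $[q]$. Continue the sample to $n$ vertices and apply Algorithm 1. By Theorem 7, $\mathbb E\|P_n-P_q\|_1\le C\eta(k,q)$.

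The resulting clustering defines a partition of the step graphon $W_n$. Its profile is within $1/n$ of $P_n$, the difference being the normalization by $n^2$ in place of $n(n-1)$. Transport this partition by a measure-preserving bijection that nearly attains $\delta_\square(W_n,W)$. The class sizes are preserved, and each of the $k^2$ densities changes by at most the cut distance. Thus
$$\inf_{P\in\mathcal P_k(W)}\|P_n-P\|_1\le k^2\delta_\square(W_n,W)+\frac1n.$$
Use the triangle inequality, let $n\to\infty$, and apply (F5). ∎

### A.5 Proof of Corollary 9

Order the vertices uniformly at random, and let $Q$ consist of the first $q$.

Extend a minimizer on the sample using Algorithm 1. The population minimum exceeds the sample minimum by at most $\|P_n-P_q\|_1$. By Theorem 7, this has expectation at most $C\eta(k,q)$.

For the other direction, fix a population minimizer before choosing the order, and let $P_M$ be its profile on the first $M$ vertices. The sample minimum exceeds the population minimum by at most $\|P_q-P_n\|_1$.

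Reveal the order backwards. Deleting a uniformly random vertex preserves the expected profile, so $P_n,P_{n-1},\dots,P_q$ is a martingale. Applying (F4) in each coordinate, followed by Lemma 12, gives $\mathbb E\|P_q-P_n\|_1\le C\sqrt{k/q}$. Adding the two bounds completes the proof. ∎

### A.6 Proof of Theorem 10

For every $B$ and $\chi$,
$$\|B_\chi-W\|_2^2=\|W\|_2^2+\ell_B(P(W,\chi)).\tag{8}$$
The function $\ell_B$ is $2$-Lipschitz in $\ell_1$ when $\pi$ ranges over probability vectors.

Let $A^\circ$ be the weighted sample with the same latent variables $\xi_i$ as $A$. Define
$$\zeta_1=\frac1q+\max_x\inf_{P\in\mathcal P_k(W)}\|P(A^\circ,x)-P\|_1,\qquad\zeta_2=\max_x\|T(A,x)/\rho-T(A^\circ,x)\|_1.$$

**Bound on the sampling errors.** Corollary 8 gives $\mathbb E\zeta_1\le C\eta(k,q)$.

The quantity $\zeta_2$ is the maximum of
$$\frac2{\rho q(q-1)}\sum_{i<j}S_{x_ix_j}(A_{ij}-\rho A_{ij}^\circ)$$
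over $x\in[k]^q$ and symmetric $k\times k$ sign matrices $S$. There are at most $k^q2^{k^2}$ choices. Given the $\xi_i$, each sum has independent centered terms bounded by $1$, with total variance at most $\rho q^2$. Bernstein's inequality and a union bound give
$$\mathbb E\zeta_2\le C(\omega+\omega^2),\qquad\text{where }\omega^2=\frac{q\log k+k^2}{\rho q^2}.$$
We may assume $\omega\le1$, since otherwise the theorem follows from $\delta_2\le1$.

**Bound on the risk.** Choose $\chi$ with $\|P(W,\chi)-P(A^\circ,\hat x)\|_1\le\zeta_1$. Relabel a set of measure at most $\zeta_1/2$ to obtain a partition $\chi'$ whose class sizes are exactly $\pi(\hat x)$. This changes $\hat B_\chi$ on a set of measure at most $\zeta_1$, so it changes the squared error by at most $\zeta_1$.

The graphon $\hat B_{\chi'}$ is a rearrangement of $\hat W$. By (8) and the Lipschitz bound,
$$\delta_2^2(\hat W,W)\le\|W\|_2^2+\ell_{\hat B}\big(\pi(\hat x),T(A,\hat x)/\rho\big)+3\zeta_1+2\zeta_2.\tag{9}$$

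Fix a competitor $(B^*,\chi^*)$. Write $P(W,\chi^*)=(\pi^*,T^*)$, and set $x_i^*=\chi^*(\xi_i)$. By the definition of the estimator, (9) remains true with $(B^*,x^*)$ in place of $(\hat B,\hat x)$ on the right. Moreover,
$$\mathbb E\,T(A,x^*)/\rho=T^*,\qquad\mathbb E\,\pi_a(x^*)\pi_b(x^*)\le\pi_a^*\pi_b^*+\mathbf 1_{a=b}\,\pi_a^*/q.$$
Taking expectations and using (8) again yields
$$\mathbb E\,\delta_2^2(\hat W,W)\le\|B^*_{\chi^*}-W\|_2^2+\frac1q+C\eta(k,q)+C\omega.$$
Take the infimum over competitors. ∎

### A.7 Proof of Corollary 11

Let $\mathcal A$ be the set of profiles of clustered $n$-vertex graphs that meet the constraints of $\Phi$. Define the $2$-Lipschitz function
$$\psi(\pi,T)=\min_{(\pi',T')\in\mathcal A}\big(\|T-T'\|_1+2\|\pi-\pi'\|_1\big).$$
We claim that
$$d(G,\Phi)=\min_x\psi(P(G,x)).\tag{10}$$

First, take a nearest graph that satisfies $\Phi$, and use its clustering on $G$. The class sizes agree. Each changed pair alters $T$ by $1/\binom n2$ in $\ell_1$, so the right side of (10) is at most the left.

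Conversely, fix $x$ with profile $(\pi,T)$, and fix $(\pi',T')\in\mathcal A$. Relabel $n\|\pi-\pi'\|_1/2$ vertices to make the class sizes equal to $\pi'$. Each relabeling changes $T$ by at most $4/n$ in $\ell_1$. The resulting density matrix $T''$ therefore satisfies
$$\|T''-T'\|_1\le\|T-T'\|_1+2\|\pi-\pi'\|_1.$$
Now add or remove edges within and between the classes until the densities equal $T'$. This is possible because $T'$ is attained by a graph with these class sizes. It changes exactly a fraction $\|T''-T'\|_1$ of the pairs, which proves (10).

The estimator returns $\min_x\psi(P(G_Q,x))$ for a uniformly random set $Q$ of $q$ vertices. By Corollary 9, its expected error is at most $C\eta(k,q)$. Markov's inequality gives the result for $q=O(k\log^3(2k)/\varepsilon^2)$. If this exceeds $n$, the estimator reads the whole graph. ∎
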